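# Markov Decision Processes with Side Information Chosen in Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual Markov decision processes (CMDPs) in which an observed context mixes $d$ unknown base MDPs of horizon $H$. An online learner in this model makes only polynomially many mistakes, but they may come arbitrarily late. We ask what it costs to finish learning. The learner chooses its training contexts in $R$ rounds, adapts its policies freely, and must then be near-optimal at every context.

With at least $H$ states, we show that the number of episodes required is
$$\exp\Big(\tilde\Theta\big(1+\min\{d/R,\ \sqrt{H/R},\ H/R^2\}\big)\Big).$$
A design fixed in advance therefore costs $\exp(\tilde\Theta(\min\{d,\sqrt H\}))$ episodes, and $\tilde\Theta(\min\{d,\sqrt H\})$ rounds are necessary and sufficient for polynomial cost. In high dimension the trade-off changes form at $R=H^{1/3}$.

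## 1 Introduction

Suppose a hospital runs a study that must end with a treatment policy for every kind of patient. Patients are enrolled in cohorts. Each patient's treatment can reflect everything seen so far, but the make-up of a cohort is settled before its first member is treated. Recruiting is slow, so the hospital wants few cohorts. It also wants few patients, and early results may be the only way to learn which patients are worth enrolling.

Modi, Jiang, Singh and Tewari (2018) proposed a model suited to this question. A patient's context is a probability vector over $d$ behavioural patterns, and her MDP is the corresponding combination of $d$ base MDPs. Their mistake bound for this model is polynomial, whereas smoothness alone leaves an exponential dependence on $d$.

Linearity suggests that one cohort, made of the $d$ pure contexts, should be enough to finish learning. This is true when $H=1$, but it fails for longer episodes. Let one base MDP move only from state 1 to state 2, and another only from state 2 to state 3. Starting from state 1, neither pure context visits state 3, although their mixtures do. The learner has to discover which contexts lead to which states.

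In this paper we determine the resulting trade-off between rounds and episodes, up to logarithmic factors in the exponent. The Net-Trial algorithm of Section 3 attains the exponents $d/R$ and $\sqrt{H/R}$. Section 3.1 gives one construction that proves the lower bound in all regimes. The Capacity-Trial algorithm of Section 4.1 attains the exponent $H/R^2$. In particular, about $\sqrt H$ rounds always suffice for polynomial cost, where exploring one time step per round would take $H$.

## 2 Trials in a Contextual Markov Decision Process

### 2.1 Problem setup and notation

**Definition 2.1 (Linear CMDP; Modi et al., 2018).** There are $d$ unknown base MDPs $(p_i,r_i)$ on common sets of $S$ states and $A$ actions. A context is a point $c$ of the simplex $\Delta_{d-1}$. Its MDP has transitions and mean rewards
$$p^c(\cdot|s,a)=\sum_i c_i\,p_i(\cdot|s,a),\qquad r^c(s,a)=\sum_i c_i\,r_i(s,a).$$

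Rewards lie in $[0,1]$. An episode starts at a fixed state $s_0$ and has $H$ transitions; a random start can be modelled by one extra step. The value $V_c^\pi$ of a non-stationary policy $\pi$ is its expected total reward divided by $H$. The policy is $\epsilon$-optimal at $c$ if $V_c^\pi\ge V_c^*-\epsilon$.

We call the elements of $[d]$ *letters*. A transition can be generated by drawing an unobserved letter $i\sim c$ and then using $p_i$.

**Definition 2.2 (Trial).** An $R$-round trial proceeds as follows. For $r=1,\dots,R$:

1. Using the data of earlier rounds, choose a list of contexts. The list may be empty or contain repetitions.
2. Play one episode at each listed context, choosing each policy from all the data so far.

The trial then outputs a map $c\mapsto\hat\pi_c$. It is *correct* if, for every linear CMDP, with probability at least $1-\delta$ the policy $\hat\pi_c$ is $\epsilon$-optimal at $c$ for all $c$.

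Trials may be randomized. Let $N_R$ be the smallest cap on the total number of episodes under which a correct $R$-round trial exists. It is non-increasing in $R$. Throughout, $d,H\ge2$ and $0<\epsilon,\delta\le1/4$, and we write
$$X=SAH,\qquad L=\ln\frac{dX}{\epsilon\delta},\qquad \Lambda=\min\Big\{\frac dR,\ \sqrt{\frac HR},\ \frac H{R^2}\Big\}.$$
The notations $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $L$.

**Theorem 2.3 (Rounds versus episodes).**

1. We always have $\ln N_R=O(L^3(1+\Lambda))$. If $S\ge H$, $A\ge2$ and $\Lambda$ exceeds an absolute constant, then $\ln N_R=\Omega(\Lambda)$.
2. If $R\ge\min\{d,20L\sqrt H\}$, then $N_R$ is polynomial, meaning $\ln N_R=O(L)$. If $S\ge H$ and $A\ge2$, polynomial $N_R$ requires $R=\Omega(\min\{d,\sqrt H\}/L)$.

We assemble the proof at the end of Section 4. We will repeatedly use the following consequence of Definition 2.1. If $c'\ge\beta c$ coordinatewise, with $0<\beta\le1$, then for every Markov policy $\pi$ and every event $E$ of the state-action trajectory,
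$$\Pr\nolimits^\pi_{c'}[E]\ \ge\ \beta^H\Pr\nolimits^\pi_c[E].\tag{1}$$

## 3 Net-Trial

As in $E^3$ and Rmax (Kearns and Singh, 2002; Brafman and Tennenholtz, 2002), we maintain a growing set $K$ of *known* state-action pairs. At a known pair we hold estimates for all $d$ base MDPs. The *estimated model* uses these on $K$, and uses zero-reward self-loops elsewhere. A hat marks a quantity computed in this model.

Let $\tau_K$ be the first $h<H$ with $(s_h,a_h)\notin K$, or $\infty$ if there is none. The *escape probability* of a context is
$$f_K(c)=\max_\pi\Pr\nolimits_c^\pi[\tau_K<H].$$
It can only decrease as $K$ grows. Exploring at contexts that have already been chosen is routine, and we package it in one lemma, proved in Appendix A.1.

**Lemma 3.1 (Exploration routine).** Let $0<\eta\le\epsilon/2$. There is a routine $Explore(\mu)$ that takes a distribution $\mu$ over contexts, plays $\exp(O(L+\ln\frac1\eta))$ episodes, and updates $K$. Its list of contexts is drawn in advance using only $\mu$. In a trial that makes at most $d^2X$ calls, the following hold throughout with probability at least $1-\delta$.

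1. Take any $[0,1]$-valued function of the state-action trajectory stopped at its first unknown pair. For every context and starting point, its maximal expectation over policies differs by at most $\eta$ between the true and estimated models.
2. At all times after a call to $Explore(\mu)$, we have $\mu\{c:f_K(c)>\eta\}\le\eta$.
3. If $f_K(c)\le\epsilon/4$, an optimal policy for $c$ in the estimated model is $\epsilon$-optimal at $c$.

Our trials output the policies in part 3, and our analyses take place on the event of this lemma. The task is therefore to make $f_K\le\epsilon/4$ everywhere with $\eta$ as large as possible. The first algorithm does this by eliminating candidates from a finite net.

> **Algorithm 1: Net-Trial**$(\mathcal N,\eta)$
>
> 1. Set $B\leftarrow\mathcal N$ and $K\leftarrow\emptyset$.
> 2. In each round in which $B\ne\emptyset$, call $Explore(\mathrm{Unif}(B))$. Then set $B\leftarrow\{c\in B:\hat f_K(c)>2\eta\}$.

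A context that stays in $B$ has $f_K>\eta$, so each round multiplies $|B|$ by at most $\eta$. A context that leaves has $f_K\le3\eta$. Hence, at the end of the trial,
$$|\mathcal N|\,\eta^R<1\quad\Longrightarrow\quad f_K(c)\le3\eta\ \text{ for all }c\in\mathcal N.\tag{2}$$

Our first net is the grid $\mathcal G$ of contexts whose coordinates are positive multiples of $1/(d(H+1))$. Its size is at most $\binom{d(H+1)}d\le(e(H+1))^d$. For any context $c$, the integers $\lfloor dHc_i\rfloor+1$ sum to at most $d(H+1)$, so some $c'\in\mathcal G$ satisfies $c'\ge\frac H{H+1}c$. By (1),
$$\sup_c f_K(c)\le3\max_{c'\in\mathcal G}f_K(c').\tag{3}$$

Our second net replaces a context by a few letters sampled from it. We will use far fewer than $H$ letters, so the law of the trajectory may change drastically. What we can preserve is a lower bound on the escape probability.

Fix $K$. Let $F_t^c(s,a)$ be the largest probability, over policies, that one of the first $t$ pairs of a trajectory beginning with $(s,a)$ is unknown. Thus $f_K(c)=\max_aF_H^c(s_0,a)$. Put
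$$\lambda=\frac1{2H},\qquad q=\lceil\log_2(2dH)\rceil,$$
so that $2\le q\le2L$. For a word $w\in[d]^k$, let $\bar w\in\Delta_{d-1}$ be its empirical distribution, and let $\tilde w=(1-\lambda)\bar w+\lambda\mathbf 1/d$. Every coordinate of $\tilde w$, and of any context in $\mathcal G$, is at least $2^{-q}$.

**Lemma 3.2 (Subsampling a context).** Fix $K$, $c$ and $\gamma>0$, and draw $w\sim c^{\otimes k}$. Each statement below holds, simultaneously for all $t\le H$ and all $(s,a)$, with probability at least $1-Xe^{-k\gamma/16}$.

- (a) $F_t^{\bar w}\ge(F_t^c)^2-t\gamma$.
- (b) If $\gamma\le1/2$, then $F_t^{\tilde w}\ge(1-\lambda)^te^{-qt\gamma}(F_t^c)^q$.
- (c) If $\min_ic_i\ge2^{-q}$, then $F_t^{\bar w}\le e^{t\gamma}(F_t^c)^{1/q}$.

*Proof sketch.* One Bellman backup has a sampling error of order $\sigma/\sqrt k$, where $\sigma^2$ is the variance of the backed-up value over letters. If we propagate a power of the value, Jensen's inequality has a slack of order $\sigma^2$, which absorbs all but $\tilde O(1/k)$ of this error. A rare letter that doubles the value may be absent from $w$. Raising to the power $q$ makes its small weight in $\tilde w$ sufficient. The full proof is in Appendix A.2. ∎

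**Theorem 3.3 (PAC bounds for Net-Trial).** For every $R\ge1$,
$$\ln N_R=O\big(L(1+d/R)\big)\qquad\text{and}\qquad\ln N_R=O\big(L^2(1+\sqrt{H/R})\big).$$

*Proof.* We may assume $R\le d$, since the first bound at $R=d$ implies both bounds for larger $R$.

For the first bound, take $\mathcal N=\mathcal G$ and $\eta=\min\{\epsilon/36,\frac12|\mathcal G|^{-1/R}\}$. By (2) and (3), $f_K\le9\eta\le\epsilon/4$ everywhere. Also $\ln\frac1\eta=O(L+Ld/R)$.

For the second, let $k=\lceil32L\sqrt{HR}\rceil$ and $\mathcal N=\{\tilde w:w\in[d]^k\}$, and take
$$\eta=\min\Big\{\tfrac16(\epsilon/4)^qe^{-q\sqrt{H/R}},\ \tfrac12d^{-k/R}\Big\}.$$
Let $K$ be the final known set and let $c$ be any context. With $\gamma=1/(2\sqrt{HR})$, the failure probability in Lemma 3.2(b) is at most $Xe^{-L}<1$. So some word $w$ satisfies
$$\tfrac12e^{-q\sqrt{H/R}}f_K(c)^q\le f_K(\tilde w)\le3\eta,$$
where the last inequality is (2). Thus $f_K(c)\le\epsilon/4$. Finally, $\ln\frac1\eta=O(L^2(1+\sqrt{H/R}))$. ∎

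### 3.1 Lower Bound

The following bound also holds for randomized, history-dependent policies.

**Theorem 3.4 (Lower bound for trials).** Suppose that $S\ge H$, $A\ge2$ and $b=\lfloor\Lambda/32\rfloor\ge1$. Then $N_R\ge\frac14e^{b/8192}$.

*Proof.* The instance begins with a gate that only spread-out contexts pass in time. The gate is followed by $R$ corridors, each with a hidden set of fatal letters. A spread-out context is unlikely to avoid a set that the learner has not yet seen, so each round opens just one corridor.

Let $D=4bR$ and $T=\lfloor H/(8D)\rfloor$. The three terms of $\Lambda$ give, in order,
$$2D\le d,\qquad T\ge32b,\qquad RD\le H/8.$$
In particular, $H/16\le TD\le H/8$ and $H\ge1024$. Name $2D$ of the letters $(i,0)$ and $(i,1)$, for $i\in[D]$.

Draw three objects independently and uniformly: a string $\sigma\in\{0,1\}^D$, a sequence of disjoint $b$-element sets $U_1,\dots,U_R\subset[D]$, and an action $\omega\in\{1,2\}$. Put $Z_r=\{(i,\sigma_i):i\in U_r\}$. We define the base MDPs by saying what each letter does.

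- **Gate.** Its states are $(t,i)\in[T]\times[D]$. State $s_0$ moves to $(1,i)$ with $i$ uniform. At $(t,i)$, the letters $(i,0)$ and $(i,1)$ move to $(t+1,i')$ with a fresh uniform $i'$, or to the first corridor if $t=T$. Other letters leave the state unchanged.
- **Corridors.** Corridor $r$ is a path of $D$ states. A letter in $Z_r$ leads to an absorbing state $-$, and any other letter advances one step. Each corridor leads to the next, and the last leads to the fork.
- **Fork.** Action $\omega$ leads to an absorbing state $+$. All other actions lead to $-$.

The reward is 1 at $+$ and 0 elsewhere, and actions matter only at the fork. This uses $TD+RD+4\le H$ states. Any remaining states are unreachable.

Let $c^*$ be uniform on the letters $(i,1-\sigma_i)$. At $c^*$, each stage of the gate takes $D$ steps on average and no fatal letter occurs. With action $\omega$, the mean time to reach $+$ is at most $H/4+2$, so $V^*_{c^*}>1/2$. The values of any one policy under $\omega=1$ and $\omega=2$ sum to at most $V^*_{c^*}$. Hence no policy is $1/4$-optimal at $c^*$ under both.

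**Claim 3.5.** Condition on $Z_1,\dots,Z_{r-1}$ and fix a context. The probability, over $Z_r$ and the episode, of getting through corridor $r$ is at most $e^{-b/8192}$.

The claim is proved in Appendix B.1. Given a trial capped at $N$ episodes, consider a modified experiment: during round $r$, any trajectory that gets through corridor $r$ is diverted to $-$.

In this experiment, the list for round $r$ depends on the hidden objects only through $Z_1,\dots,Z_{r-1}$. Policies have no influence on whether a diversion occurs. By the claim, the expected number of diversions is at most $Ne^{-b/8192}$.

The fork is never reached in the modified experiment. Given $\sigma$ and the sets $U_r$, the output is therefore independent of $\omega$, and it succeeds at $c^*$ with probability at most $1/2$. The real and modified experiments can be coupled to agree unless a diversion occurs. A correct trial must thus satisfy $3/4\le1/2+Ne^{-b/8192}$. ∎

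The case $R=1$ covers every online learner whose context sequence is chosen independently of the instance and the data. Such a learner may make few mistakes, and yet need exponentially many episodes before it is near-optimal everywhere.

## 4 Trials with Many Rounds

The exponents of Net-Trial become small only when $R$ approaches $\min\{d,H\}$. The lower bound, however, disappears at $R\approx\sqrt H$. We now close this gap.

### 4.1 Capacity-Trial

In each round, a context makes one of two kinds of progress. Either its escape is delayed by about $m$ steps, or about $m$ of its letters suffice to tell it apart from the cohort just enrolled. The first can happen about $H/m$ times. The second can happen about $m$ times, because $m$ letters carry at most $m\ln d$ nats. Taking $m\approx\sqrt H$ balances the two.

Assume $20L\le R\le d$, and set
$$J=\lfloor R/2\rfloor,\qquad m=\lceil8HL/J\rceil\le H,\qquad\alpha=\frac m{4H},\qquad\theta=\frac{\alpha\epsilon}{240X},$$
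$$k=\lceil320mL\rceil,\qquad g=\frac{4k\ln d}R+5\ln(8X),\qquad\eta=\theta\,e^{-g}\,10^{-q}.$$

**Measuring delay.** For each of the $X$ triples $x=(s,a,h)$ with $0\le h<H$, define
$$\rho_K(c,x)=\max_\pi\Pr\nolimits_c^\pi\big[\tau_K=h,\ (s_h,a_h)=(s,a)\big],\qquad v_K(c,x)=F^c_{\min\{m,H-h\}}(s,a),$$
where $F$ is taken with respect to $K$. The first is the chance of leaving $K$ at $x$. The second is the chance of escaping within $m$ steps from $x$. We also use the discounted escape probability
$$\phi_K(c)=\max_\pi\mathbb E_c^\pi\big[e^{-\tau_K/H}\big].$$
It can only decrease as $K$ grows, and $f_K\le3\phi_K$.

**Lemma 4.1 (Delay).** Let $K\subseteq K'$.

1. For every $x$, we have $\rho_K(c,x)\,v_{K'}(c,x)\le f_{K'}(c)$.
2. If every $x$ has $\rho_K(c,x)\le3\theta$ or $v_{K'}(c,x)\le1/2$, then $\phi_{K'}(c)\le(1-\alpha)\phi_K(c)+3X\theta$.

**Measuring diversity.** For $B\subseteq\mathcal G$, define
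$$\operatorname{cap}(B)=\min_P\max_{c\in B}\mathrm{KL}(c^{\otimes k}\,\|\,P),$$
where $P$ ranges over distributions on $[d]^k$, and set $\operatorname{cap}(\emptyset)=-\infty$.

We use the redundancy-capacity theorem (see Gallager, 1968, Theorem 4.5.1): for a finite family of distributions on a finite set, this minimum is attained by a mixture of members of the family. So each nonempty $B$ carries a distribution $\mu_B$ for which $P_B=\sum_c\mu_B(c)\,c^{\otimes k}$ attains $\operatorname{cap}(B)$.

Capacity is monotone under inclusion. Taking $P$ uniform shows that $0\le\operatorname{cap}(B)\le k\ln d$ for nonempty $B$. Averaging the minimizers shows that
$$\operatorname{cap}(B_1\cup\dots\cup B_n)\le\ln n+\max_i\operatorname{cap}(B_i).\tag{4}$$

> **Algorithm 2: Capacity-Trial**
>
> Start with no known pairs and with every $c\in\mathcal G$ at level 0. In each round:
>
> 1. Let $K$ be the known set. For all $j<J$ and all $x$, let $B_{j,x}$ consist of the contexts at level $j$ with $\hat\rho_K(c,x)>2\theta$.
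> 2. Call $Explore(\mu_{B_{j,x}})$ for every nonempty $B_{j,x}$. Let $K'$ be the resulting known set.
> 3. Let $B'_{j,x}=\{c\in B_{j,x}:\hat v_{K'}(c,x)>0.45\}$.
> 4. Promote by one level every context whose level is below $J$ and which lies in no $B'_{j,x}$.

All the distributions in step 2 are determined at the start of the round, so this is an $R$-round trial. It makes at most $RJX\le d^2X$ calls.

**Lemma 4.2 (Loss of capacity).** In every round, for all $j<J$ and all $x$,
$$\operatorname{cap}(B'_{j,x})\le\operatorname{cap}(B_{j,x})-\Gamma,\qquad\text{where }\ \Gamma=\frac{2k\ln d}R+2\ln(8X).$$

Lemmas 4.1 and 4.2 are proved in Appendix C.

**Theorem 4.3 (PAC bound for Capacity-Trial).** If $R\ge20L$, then $\ln N_R=O(L+L^3H/R^2)$.

*Proof.* For $R>d$ this follows from Theorem 3.3, so assume $R\le d$.

We first show that every grid context reaches level $J$. For $j<J$, let $C_r(j)$ be the capacity of the set of contexts at level $j$ after round $r$, and put $C_r(-1)=-\infty$. Each such context was either just promoted or lies in some $B'_{j,x}$. By (4) and Lemma 4.2,
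$$C_r(j)\le\ln(X+1)+\max\{C_{r-1}(j-1),\ C_{r-1}(j)-\Gamma\}.$$
Initially only level 0 is occupied, so induction gives
$$C_r(j)\le k\ln d+r\ln(X+1)-(r-j)\Gamma.$$
For $r=R$ and $j<J$, we have $(R-j)\Gamma\ge R\Gamma/2=k\ln d+R\ln(8X)$. Thus $C_R(j)<0$, which means that level $j$ is empty.

Next we bound the final escape probabilities. Since $\eta\le\theta\le0.05$, Lemma 3.1(1) shows that a promoted context satisfies the hypothesis of Lemma 4.1(2). After $J$ promotions,
$$\phi_K(c)\le(1-\alpha)^J+\frac{3X\theta}\alpha\le e^{-2L}+\frac\epsilon{80}\le\frac\epsilon{40}.$$
By (3) and $f_K\le3\phi_K$, every context in the simplex has $f_K\le9\epsilon/40\le\epsilon/4$. So the trial is correct.

Finally, $k=O(L+L^2H/R)$ and $R\ge20L$. Therefore $\ln\frac1\eta=O(L+kL/R)=O(L+L^3H/R^2)$. ∎

*Proof of Theorem 2.3.* When $R\ge20L$, the upper bound in part 1 follows from Theorems 3.3 and 4.3. When $R<20L$, Theorem 3.3 alone suffices, because $1+\sqrt{H/R}\le2+20LH/R^2$. The lower bound is Theorem 3.4.

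For part 2, Theorem 3.3 gives $\ln N_R=O(L)$ when $R\ge d$, and Theorem 4.3 gives it when $R\ge20L\sqrt H$. Conversely, if $R\le\sqrt H$ then $\Lambda\ge\min\{d,\sqrt H\}/R$, and Theorem 3.4 applies. ∎

Both algorithms handle exponentially large sets of contexts. Unlike in the online problem, efficient computation is out of reach here even with unlimited rounds. The proof is in Appendix B.2.

**Proposition 4.4 (Hardness of choosing contexts).** Unless $\mathsf{NP}=\mathsf{RP}$, no trial that is correct for $\epsilon=\delta=1/4$ runs in time polynomial in $d,S,A,H$.

## 5 Related work

**Online learning in CMDPs.** CMDPs were introduced by Hallak et al. (2015). The closest earlier work is Modi et al. (2018), from which we take the linear model. Regret bounds for this and related models appear in Abbasi-Yadkori and Neu (2014) and Modi and Tewari (2020). Dann et al. (2019) give per-episode certificates, and Deng et al. (2024) bound the suboptimality averaged over random contexts. All of these guarantees concern the contexts that arrive, or their distribution. To our knowledge, the cost of a guarantee at all contexts under limited adaptivity has not been studied.

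**Choosing contexts.** Brunskill et al. (2026) study active context sampling in linear contextual bandits, where the problem of reaching states does not arise. Lin et al. (2020) select meta-training tasks adversarially and report better worst-case performance than with fixed task distributions. Theorem 2.3 shows that the advantage of adaptive selection can be exponential in a linear model.

**Limited adaptivity.** Huang et al. (2022) restrict how often the *policy* may change in a linear MDP. With polynomial batches of arbitrary policies, they show that $\tilde\Omega(H)$ deployments are necessary, and that $O(H)$ suffice under a reachability condition. Restricting the contexts gives the different threshold $\sqrt H$. Hiding one new obstacle per round is a standard way to prove such lower bounds; see also Nemirovski (1994). Our gate is needed because sparse contexts would otherwise slip past the obstacles.

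**Sampling and information arguments.** Elimination by random sampling follows Clarkson (1995), with the union bound of Blumer et al. (1987). Replacing a mixture by a few samples is Maurey's empirical method (Pisier, 1981). The intuition that a machine with few states tolerates recycled randomness comes from Nisan and Zuckerman (1996). Lemma 3.2(a) is related to variance-based bounds for planning from samples (Azar et al., 2013; Pla et al., 2026). Those bounds are additive, whereas parts (b) and (c) control exponentially small probabilities. Charging failures to a bounded amount of information is in the spirit of Russo and Van Roy (2016).

## 6 Conclusion

Linear structure makes the number of mistakes in a CMDP polynomial, but finishing learning at polynomial cost also requires adaptive enrollment. We have shown that with $R$ rounds the exponent of the cost is $\min\{d/R,\sqrt{H/R},H/R^2\}$.

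Two gaps remain. Our upper and lower exponents differ by a factor of up to $L^3$. Also, the upper bounds hold for every $S$ while the lower bound assumes $S\ge H$, so much smaller state spaces may allow a better trade-off.

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 3.1

Let $\xi=\eta/(4X)$. We maintain the following invariant: at each known pair, every $p_i$ is estimated within $\xi$ in $\ell_1$, and every $r_i$ within $\xi$. Under this invariant, for any context and policy, the true and estimated trajectories can be coupled to agree up to and including the first unknown pair, except with probability $H\xi=\eta/(4SA)$. This gives part 1.

The same coupling shows that every Markov policy satisfies
$$|V_c^\pi-\hat V_c^\pi|\le f_K(c)+H\xi+\xi\le f_K(c)+\eta/2.$$
If $f_K(c)\le\epsilon/4$, the right side is at most $\epsilon/2$. This gives part 3.

**Clearing one context.** Given $c$, put $c^0=c$ and $c^i=(1-\lambda)c+\lambda\mathbf e_i$ for $i\in[d]$. We schedule $SA$ phases. Each phase has $n_0$ episodes at each of $c^0,\dots,c^d$, so the list depends only on $c$.

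At the start of a phase, compute for every unknown pair the largest estimated probability, at context $c$, that it is the first unknown pair visited.

If all these numbers are at most $\eta/(2SA)$, the phase is idle and its data are discarded. The true numbers are then at most $3\eta/(4SA)$, so $f_K(c)\le\eta$.

Otherwise, choose a pair $(s,a)$ and a Markov policy that exceed the threshold, and use this policy throughout the phase. It visits $(s,a)$ with probability at least $\eta/(4SA)$ at $c$. By (1), it does so with probability at least $\eta/(8SA)$ at each $c^i$. Record the reward and next state at the first visit in each episode.

Take
$$n_0=O\Big(\frac{SA\,(S+L)}{\eta\lambda^2\xi^2}\Big)$$
with a large enough constant. Apply a Chernoff bound to the number of visits, and Hoeffding's inequality with a union bound over sets of states. With probability at least $1-\delta/(2SA)$, all $d+1$ empirical next-state laws $\tilde p^{\,i}$ are within $\lambda\xi/4$ of $p^{c^i}(\cdot|s,a)$ in $\ell_1$, and the same accuracy holds for the mean rewards.

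By linearity, $(\tilde p^{\,i}-(1-\lambda)\tilde p^{\,0})/\lambda$ is then within $\xi/2$ of $p_i(\cdot|s,a)$. An $\ell_1$-nearest probability vector is within $\xi$. Treat rewards in the same way, clipping to $[0,1]$. Store these estimates and add $(s,a)$ to $K$.

After $SA$ phases, either some phase was idle or all pairs are known. In both cases $f_K(c)\le\eta$. The whole trial has at most $SA$ non-idle phases, so the invariant holds throughout with probability at least $1-\delta/2$.

**The routine.** $Explore(\mu)$ draws
$$n=\Big\lceil\frac{SA+\ln(2d^2X/\delta)}\eta\Big\rceil$$
independent contexts from $\mu$ and clears each of them. Call a set $K'$ of pairs *bad* if $\mu\{c:f_{K'}(c)>\eta\}>\eta$. The probability that some bad $K'$ has $f_{K'}\le\eta$ at all $n$ draws is at most
$$2^{SA}e^{-\eta n}\le\frac\delta{2d^2X}.$$
After the call, the actual known set has $f_K\le\eta$ at every draw. Outside the event just bounded, it is therefore not bad. A union bound over the calls gives part 2. ∎

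### A.2 Proof of Lemma 3.2

Powers of vectors are taken coordinatewise. We first show that, for a fixed $y\in[0,1]^d$, each of the inequalities
$$\langle\bar w,y^2\rangle\ge\langle c,y\rangle^2-\gamma/4,\tag{5}$$
$$\langle\bar w,y\rangle^2\le\langle c,y^2\rangle+\gamma/4\tag{6}$$
fails with probability at most $e^{-k\beta}$, where $\beta=\gamma/16$.

We use Bernstein's inequality. An average of $k$ i.i.d. variables in $[0,1]$ with variance $V$ deviates from its mean, in a given direction, by more than $\sqrt{2V\beta}+\beta$ with probability at most $e^{-k\beta}$.

Let $\nu$ and $\sigma^2$ be the mean and variance of $y_i$ for $i\sim c$. Note that $2\sqrt{2\sigma^2\beta}\le\sigma^2+2\beta$. The variance of $y_i^2$ is at most $\mathbb E(y_i^2-\nu^2)^2\le4\sigma^2$. So, outside the failure event,
$$\langle\bar w,y^2\rangle\ge\nu^2+\sigma^2-2\sqrt{2\sigma^2\beta}-\beta\ge\nu^2-3\beta,$$
which gives (5). Squaring is increasing and 2-Lipschitz on $[0,1]$. So, outside the failure event,
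$$\langle\bar w,y\rangle^2\le\nu^2+2\sqrt{2\sigma^2\beta}+2\beta\le\nu^2+\sigma^2+4\beta,$$
which is (6).

We now prove each statement by induction on $t$. All three are trivial at $t=0$, where $F=0$, and at unknown pairs with $t\ge1$, where $F=1$. At a known pair, put
$$u_i=\sum_{s'}p_i(s'|s,a)\max_{a'}F_{t-1}^c(s',a'),\qquad v=\langle c,u\rangle=F_t^c(s,a).$$
There are at most $X$ such vectors $u$, and none depends on $w$. Substitute the induction hypothesis into the Bellman equation for $\bar w$ or $\tilde w$, and apply Jensen's inequality to the sum over $s'$. The inductive steps then reduce to
$$\text{(a) }\langle\bar w,u^2\rangle\ge v^2-\gamma,\qquad\text{(b) }\langle\tilde w,u^q\rangle\ge(1-\lambda)e^{-q\gamma}v^q,\qquad\text{(c) }\langle\bar w,u^{1/q}\rangle\le e^\gamma v^{1/q}.$$
Each needs at most one application of (5) or (6) per vector $u$, so a union bound gives the stated probability.

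(a) Apply (5) to $y=u$.

(b) If some $u_i\ge2v$, then $\langle\tilde w,u^q\rangle\ge2^{-q}(2v)^q=v^q$. This includes the case $v=0$. Otherwise, apply (5) to $y=u/(2v)$ to get $\langle\bar w,u^2\rangle\ge(1-\gamma)v^2$. Since $q\ge2$ and $\gamma\le1/2$,
$$\langle\tilde w,u^q\rangle\ge(1-\lambda)\langle\bar w,u^2\rangle^{q/2}\ge(1-\lambda)(1-\gamma)^{q/2}v^q\ge(1-\lambda)e^{-q\gamma}v^q.$$

(c) The assumption on $c$ gives $u_i\le2^qv$ for all $i$. If $v=0$, then $u=0$ and there is nothing to prove. Otherwise, $y=\frac12(u/v)^{1/q}$ lies in $[0,1]^d$, and concavity gives $\langle c,y^2\rangle\le1/4$. By (6), $\langle\bar w,u^{1/q}\rangle\le\sqrt{1+\gamma}\,v^{1/q}\le e^\gamma v^{1/q}$. ∎

## Appendix B. Lower bound analysis

### B.1 Proof of Claim 3.5

Let $c$ be the context. Call an index $i\in[D]$ *heavy* if $c_{(i,0)}+c_{(i,1)}\ge1/(256D)$.

**At most half of the indices are heavy.** If we ignore the end of the episode, the durations of the $T$ stages of the gate are independent. A stage draws a non-heavy index with probability at least $1/2$. Given such an index, it lasts more than $128D$ steps with probability at least $1/2$.

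By a Chernoff bound, at least $T/8$ stages are this long, except with probability $e^{-T/32}\le e^{-b}$. These stages together take more than $16TD\ge H$ steps, so the episode ends inside the gate.

**More than half of the indices are heavy.** Given $Z_r$, the probability of getting through corridor $r$ is at most
$$\Big(1-\sum_{z\in Z_r}c_z\Big)^D\le\prod_{z\in Z_r}e^{-Dc_z}.$$
Reveal the $b$ elements of $Z_r$ one at a time. Before each draw, fewer than $bR=D/4$ indices have been used, so the new index is heavy with conditional probability at least $1/4$. Its fresh bit selects a letter carrying at least half of that index's weight with probability at least $1/2$.

Thus, with conditional probability at least $1/8$, the new factor is at most $e^{-1/512}\le1-1/1024$. Every factor is at most 1, so the product has expectation at most $(1-1/8192)^b$. ∎

### B.2 Proof of Proposition 4.4

Take a 3-CNF formula with $n$ variables and $M\le8n^3$ clauses. Build a CMDP whose letters are the $2n$ literals, and in which the clauses are visited in order.

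At each clause, an action selects one of its three literals. That literal must then be drawn $n$ times before its negation is drawn once. Drawing the negation leads to $-$, and all other letters leave the state unchanged. After the last clause comes the fork of Section 3.1, with $\omega$ uniform. This uses $O(nM)$ states. Let $H=4(M(n^2+1)+1)$.

Suppose the formula is satisfiable, and consider the context that is uniform on the literals of a satisfying assignment. With the right actions it reaches $+$ in mean time $H/4$, so its optimal value is at least $3/4$. As in Theorem 3.4, a correct trial must reach the fork with probability at least $1/4$.

Round each context used by the trial to an assignment, by taking the heavier literal of each variable. If this assignment falsifies a clause, each literal of that clause weighs no more than its negation. The episode then reaches the fork with probability at most $2^{-n}$.

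So a trial with $N$ episodes lists a context that rounds to a satisfying assignment with probability at least $1/4-N2^{-n}$. Simulating a polynomial-time trial and checking all the rounded contexts would put 3-SAT in $\mathsf{RP}$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 4.1

Let $x=(s,a,h)$. For part 1, follow a maximizer of $\rho_K(c,x)$ before time $h$, play $a$ at time $h$, and then follow a maximizer of $v_{K'}(c,x)$. This policy leaves $K'$ within the episode with probability at least $\rho_K(c,x)\,v_{K'}(c,x)$.

For part 2, fix a policy and split $\mathbb E[e^{-\tau_{K'}/H}]$ according to the triple $x$ at which the trajectory first leaves $K$. Trajectories that never leave $K$ contribute zero. The triples with $\rho_K(c,x)\le3\theta$ contribute at most $3X\theta$ in total.

Given any other triple, we have $\tau_{K'}\ge h$, and the event $\tau_{K'}<h+m$ has conditional probability at most $v_{K'}(c,x)\le1/2$. Since $m\le H$, the conditional expectation is at most
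$$e^{-h/H}\cdot\frac{1+e^{-m/H}}2\le(1-\alpha)\,e^{-h/H}.$$
These triples therefore contribute at most $(1-\alpha)\,\mathbb E[e^{-\tau_K/H}]\le(1-\alpha)\phi_K(c)$. ∎

### C.2 Proof of Lemma 4.2

Write $B=B_{j,x}$ and $B'=B'_{j,x}$, and assume $B'\ne\emptyset$. Fix the realized known sets $K\subseteq K'$. The random words below belong to the analysis only and are independent of the trial. Define
$$G=\{w\in[d]^k:v_{K'}(\bar w,x)>0.1\}.$$

**Words from $B'$ often lie in $G$.** Every $c\in B'$ has $v_{K'}(c,x)>0.45-\eta\ge0.4$. Apply Lemma 3.2(a) with $\gamma=1/(20m)$. Except with probability $Xe^{-k/(320m)}\le Xe^{-L}\le1/2$, we get
$$v_{K'}(\bar w,x)\ge0.16-0.05>0.1.$$
Hence $c^{\otimes k}(G)\ge1/2$.

**Words from the cohort rarely lie in $G$.** Every $c\in B$ has $\rho_K(c,x)>2\theta-\eta\ge\theta$. If also $f_{K'}(c)\le\eta$, then Lemma 4.1(1) gives
$$v_{K'}(c,x)\le\eta/\theta=e^{-g}10^{-q}.$$
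Since $c\in\mathcal G$, Lemma 3.2(c) applies with $\gamma=g/(qm)$. It gives $v_{K'}(\bar w,x)\le0.1$, except with probability $Xe^{-kg/(16qm)}\le Xe^{-g}$. By Lemma 3.1(2), the contexts with $f_{K'}(c)>\eta$ have $\mu_B$-mass at most $\eta\le e^{-g}$. Therefore
$$P_B(G)\le2Xe^{-g}.$$

**Improving the minimizer.** The distribution $P_B$ has full support and $G$ is nonempty, so we may define
$$P'=\tfrac12P_B+\tfrac12P_B(\cdot\mid G).$$
Then $P'\ge P_B/2$ everywhere, and $P'\ge P_B/(2P_B(G))$ on $G$. For every $c\in B'$,
$$\begin{aligned}\mathrm{KL}(c^{\otimes k}\|P')&\le\mathrm{KL}(c^{\otimes k}\|P_B)+\ln2-c^{\otimes k}(G)\ln\frac1{P_B(G)}\\&\le\operatorname{cap}(B)-\tfrac12\big(g-\ln(8X)\big)\\&=\operatorname{cap}(B)-\Gamma.\end{aligned}$$
Taking the maximum over $c\in B'$ proves the lemma. ∎
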